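# Reducing Hallucinations without a Fallback Answer: Learned Truncations Match Nearby Finite-State and Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can always lower its hallucination rate by repeating one safe answer. We show how to lower it while staying as close to a base model as a comparison model does. The invalid set is arbitrary and is queried only during training. Our algorithm learns a partition of the output space and reweights the base model on its cells.

For any autoregressive base with full support, we compete with all finite-state generators that have deterministic transitions and density at most $C$ times the base. The output matches their hallucination rate and both KL divergences to the base up to $\varepsilon$, in time polynomial in $C$, $1/\varepsilon$ and the size of the generators. For a standard Gaussian base in $\mathbb R^d$, we compete with well-conditioned Gaussians. The time is $\mathrm{poly}(d,e^{R^2},1/\varepsilon)$ when the mean moves by at most $R$ and the covariance by a constant in Frobenius norm. Against log-linear models we also match population likelihood, under moment and tail conditions on the data.

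For these families, this removes the powerfulness assumption of the truncated-statistics approach, at the price of an output outside the family. A polynomial dependence on $C$ is necessary, and an extension to all exponential families would learn DNF formulas.

## 1 Introduction

Training against a verifier should remove a model's invalid outputs and preserve the variety of its valid ones. Let $X$ be the output space and $S\subseteq X$ the invalid set. We have a base model $p$, samples from a data distribution $P$, and training-time queries to $\mathbf 1_S$. For a class $\mathcal Q$ of comparison models, consider

$$
\min_{q\in\mathcal Q}\ \mathcal L(q)\quad\text{subject to}\quad q(S)\le\alpha,\quad \mathrm{KL}(q\|p)\le\rho_1,\quad \mathrm{KL}(p\|q)\le\rho_2. \tag{1}
$$

Here $\mathcal L(q)=-\mathbb E_P\log(q/p)$ is the population negative log-likelihood (NLL), measured relative to the base. The first divergence penalizes collapse onto a few outputs, and the second penalizes dropped modes. With $\rho_1=\rho_2=\infty$, this is the log-loss form of the problem of Hanneke et al. (2018). We seek a generator that performs as well as the solution of (1) and never calls the verifier.

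**Why the known routes fall short.** The improper learners of Hanneke et al. replace doubtful outputs with a fixed valid answer. Their guarantees do not limit how often this happens, even when the comparison model never repeats itself.

Anonymous (2026) avoids a fallback by optimizing inside an exponential family. That result assumes *powerfulness*: the family can multiply its invalid mass by any $t<1$ at an NLL cost of at most $\log(1/t)$. This is a strong restriction on $S$. For $\mathcal N(\theta,I)$, their Proposition 9 and compactness give a unit vector $u$ with $u^\top(\mathbb E_\theta[x\mid S]-\bar x)\le0$ for all $\theta$, where $\bar x$ is the data mean. Along $\theta=tu$ with $t\to\infty$, the conditional mean of $u^\top x$ tends to its essential supremum on $S$. So, up to a null set, an entire halfspace through the data mean must be valid.

**Hardness and the modeling requirement.** We place no condition on $S$. Two conditions on the comparison model then become necessary.

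**Claim 1 (Coverage and structure are needed).** *Consider algorithms that receive no data.*

*(a) For a uniform base, matching the hallucination rate of product distributions $q\le Cp$ within $1/2$ can require $\Omega(C)$ invalidity queries.*

*(b) Suppose Theorem 7 extended to all exponential tilts $q\propto pe^{\theta^\top T}$ on a finite set $X$, with black-box $T$ and size parameter $N=\log|X|$. Then DNF formulas would be PAC learnable in polynomial time.*

Appendix F gives the proof. The conclusion of (b) is false if local pseudorandom generators with polynomial stretch exist (Daniely & Vardi, 2021).

**Definition 2 (Coverage).** Fix $C\ge1$ and $0<\varepsilon\le1/2$, and write $r_q=q/p$. A model $q$ is *covered* if $\mathbb E_p(r_q-C)_+\le\varepsilon$. In particular, every $q\le Cp$ is covered.

**Our result.** Theorem 7 competes with all covered models in (1), up to additive error $6\varepsilon$, in two settings.

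In the first, $p$ is any positive autoregressive model, and $\mathcal Q$ consists of mixtures of finite-state generators with unknown deterministic transitions. The running time is polynomial in $C$, $1/\varepsilon$ and their size.

In the second, $p=\mathcal N(0,I_d)$, and $\mathcal Q$ consists of well-conditioned Gaussians with $\|\mu\|_2\le R$ and $\|\Sigma-I\|_F\le F$. With $C$ large enough to cover all of them, the running time is

$$
\mathrm{poly}(d)\cdot(2+F)^{O(1+R^2+F^2+\log(1/\varepsilon))}.
$$

The likelihood guarantee applies to comparison models that are log-linear in known statistics, under the conditions of Definition 4. The other guarantees need no data.

The output $\widehat q$ is a mixture of truncations of $p$, and generally lies outside $\mathcal Q$. It satisfies $\widehat q\le2Cp$, so no rare answer can serve as a fallback.

Under powerfulness, the optimum has NLL within $\log(1/\alpha)$ of the unconstrained fit (Anonymous, 2026, Lemma 13). For Gaussian location models and sub-Gaussian data, we compete with this whole range in time $\mathrm{poly}(d,1/\alpha,1/\varepsilon)$, for every $S$.

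**Two examples.** Let $p$ be uniform on $\{0,1\}^d$, and let validity agree with an unknown nonconstant parity on 99% of the cube. A two-state generator with $C=2$ has hallucination rate at most 2%. Exploiting this from labels of independent samples is a noisy parity problem. Our algorithm also queries recombined samples, and matches the rate in polynomial time.

Next, let an arbitrary neural network map Gaussian noise to outputs. The preimage of the invalid outputs is an admissible set $S$. The Gaussian result therefore matches the hallucination rate of the best change to the mean and covariance of the noise within the stated range.

### 1.1 Technical approach

Given a finite partition of $X$, replace a model $q$ by

$$
\sum_B q(B)\,p(\,\cdot\mid B).
$$

By data processing, this increases neither divergence. We learn one partition for which the replacement also nearly preserves the hallucination rate of every covered comparison model, and the likelihood of the log-linear ones. After small corrections, (1) becomes a convex program in the cell weights.

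The main difficulty is to find the partition without searching over $\mathcal Q$. We maintain a prediction $s$ of $\mathbf 1_S$. If $f=\mathbf 1_S-s$ has nonzero mean under some unknown $q$, we need an explicit function correlated with $f$ under $p$. A sequential spectral method finds such a function when the witness has low tensor rank. The witness $q/p$ need not have low rank in either setting, so we use two representations.

For an arbitrary base, we use

$$
\min(q,Cp)=\mathbb E_t\big[q^{1/2-it}(Cp)^{1/2+it}\big], \tag{2}
$$

where $t$ is Cauchy with scale $1/2$. This separates the known, unstructured $p$ from the unknown, structured $q$. Complex powers of a finite-state density still have low rank.

For dense covariances, we write a Gaussian vector as a normalized sum of independent copies. Each term in an expansion of $q/p$ then comes from a rank-one function of the copies.

### 1.2 Related work

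Hanneke et al. (2018) introduced learning with invalidity queries. Their efficient learner uses an optimization oracle and compares with fully valid models. Rittler & Chaudhuri (2024) restrict a fitted model to a learned valid region, assuming that validity belongs to a VC class. Kalavasis et al. (2026) give oracle-efficient algorithms for sampling a language from a known class. Anonymous (2026) brings truncated statistics (Daskalakis et al., 2018; Karatapanis et al., 2025) to this problem. That result is proper and allows general sufficient statistics, so ours does not subsume it.

The spectral method of Section 3 is a classical version of the improper learner for matrix product states of Bakshi et al. (2025, Appendix B). Its roots include Cramer et al. (2010) and the tensor-train decomposition of Oseledets (2011). Paired queries go back to Goldreich & Levin (1989), and replacing quantum access by sampling and evaluation follows Tang (2019). Sequential compression of moment tensors appears in Liu & Li (2022). Diakonikolas et al. (2024) use queries to learn Gaussian multi-index models agnostically, in time exponential in $\mathrm{poly}(1/\varepsilon)$.

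The partition is built by the boosting procedure for multicalibration (Hébert-Johnson et al., 2018). Its use for many objectives follows work on omniprediction (Gopalan et al., 2022a; 2023), and the comparison of $P$ with $p$ within cells follows Gopalan et al. (2022b). Our contribution is the guarantee for (1), together with the two reductions that make these tools apply to an arbitrary base and to dense covariances.

## 2 Model and oracle access

The set $S$ is measurable, $p$ is positive, and $P$ is absolutely continuous with respect to $p$. We can sample $p$ and $P$ and query $\mathbf 1_S$ anywhere. Oracle calls, standard random draws and real arithmetic have unit cost, and eigendecompositions have polynomial cost. A function is *explicit* if it is given by a program that may evaluate $p$ and the statistics $T$ below, but makes no other oracle calls.

**Definition 3 (The two settings).**

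*Finite-state.* Here $X=\mathcal A^d$ for a finite alphabet $\mathcal A$, and we can evaluate the probability of any prefix under $p$. A *$w$-state generator* has the form

$$
q(x)=\prod_{i=1}^d e_i(x_i\mid z_{i-1}),\qquad z_i=M_i(z_{i-1},x_i)\in\{1,\dots,w\},\qquad z_0=1,
$$

with arbitrary emission laws $e_i$ and transition maps $M_i$. The class $\mathcal Q$ consists of all mixtures of at most $w$ such generators. Put $N=d|\mathcal A|w$.

*Gaussian.* Here $p=\mathcal N(0,I_d)$, as holds for any nondegenerate Gaussian base after whitening. For a constant $\kappa\ge2$,

$$
\mathcal Q=\{\mathcal N(\mu,\Sigma):\ \|\mu\|_2\le R,\ \|\Sigma-I\|_F\le F,\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.
$$

Put $L=1+R^2+F^2+\log(1/\varepsilon)$ and $N=d(2+F)^L$.

The first class includes product distributions and their mixtures. It includes $n$-gram models when $w\ge|\mathcal A|^{n-1}$.

**Definition 4 (Log-linear models).** Fix $\Lambda\ge1$ and an evaluable map $T:X\to\mathbb R^k$, scaled so that $\mathbb E_p\|T\|_2^2\le1$ and $\mathbb E_P\|T\|_2^2\le1$. A model $q$ is *log-linear* if

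$$
\log r_q=\theta^\top T+\text{constant},\qquad\|\theta\|_2\le\Lambda,\qquad\mathbb E_P\log_+(r_q/C)\le\varepsilon .
$$

The last condition is automatic when $q\le Cp$. The base need not belong to the exponential family, since $\log p$ can be a coordinate of $T$. When there are no data, take $P=p$, $k=1$ and $T=0$.

## 3 Spliced estimates and nested subspaces

In this section, $p>0$ is a probability density on a product of $n$ measure spaces. We can sample it and evaluate its prefix marginals $p_i$. Inner products use the product reference measure.

Let $f$ take values in $[-1,1]$, let $\omega$ be an explicit complex function with $|\omega|=1$, and put $\psi=f\omega\sqrt p$. Split a point after coordinate $i$ as $(x,y)$. For functions $v,v'$ of the prefix, define

$$
\psi_v(y)=\int\psi(x,y)\overline{v(x)}\,dx,\qquad Q_i(v,v')=\int\psi_v(y)\overline{\psi_{v'}(y)}\,dy .
$$

This Hermitian form can be estimated by attaching the prefix of one sample to the suffix of another.

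**Lemma 5 (Spliced estimate).** *Let $v,v'$ have unit norm. Draw $(x,y)\sim p$ and $x'\sim p_i$ independently. Then*

$$
Z=\frac{\psi(x,y)\overline{v(x)}}{p(x,y)}\cdot\frac{\overline{\psi(x',y)}\,v'(x')}{p_i(x')}
$$

*satisfies $\mathbb EZ=Q_i(v,v')$ and $\mathbb E|Z|^2\le1$.*

*Proof.* Since $|\psi|^2\le p$,

$$
\mathbb E|Z|^2\le\iiint|v(x)|^2\,\frac{p(x',y)}{p_i(x')}\,|v'(x')|^2\,dx\,dy\,dx'=1.
$$

In $\mathbb EZ$, the sampling densities cancel the denominators. □

The bound holds however unlikely the spliced point is under $p$.

Let $E_i$ be a space of square-integrable functions of coordinate $i$, with an explicit orthonormal basis of size at most $b$. A function has *rank at most $w$* if, at every split, it is a sum of at most $w$ products of a prefix function and a suffix function.

> **Algorithm 1: Nested subspaces**
>
> 1. Set $\lambda=\beta/(2\sqrt{wn})$ and $U_0=\mathbb C$.
> 2. For $i=1,\dots,n$, estimate $Q_i$ on $W_i=U_{i-1}\otimes E_i$ to operator-norm error $\lambda^2$. Let $U_i$ be spanned by the eigenvectors with estimated eigenvalue above $2\lambda^2$. Return $0$ if $\dim U_i$ is zero or exceeds $\lambda^{-2}$.
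> 3. Take a unit vector $u\in U_n$ and put $H=\omega\bar u/\sqrt p$.
> 4. Choose $H_0$ uniformly from $\pm\operatorname{Re}H,\pm\operatorname{Im}H$. Return $h=\lambda H_0$ clipped to $[-1,1]$.

**Proposition 6 (Low-rank overlap gives a predictor).** *Algorithm 1 runs in time $\mathrm{poly}(n,b,w,1/\beta)$ and returns an explicit $h$. Suppose $|\langle\psi,\chi\rangle|\ge\beta$ for a unit vector $\chi\in E_1\otimes\cdots\otimes E_n$ of rank at most $w$. Then, with probability at least $1/8$,*

$$
\mathbb E_p[fh]\ge\frac{\beta^2}{16wn}.
$$

Appendix A proves this by showing that the discarded subspaces cannot account for the overlap with $\chi$.

## 4 Optimization over learned truncations

**Theorem 7 (Hallucination control without a fallback).** *Fix either setting of Definition 3, an arbitrary measurable $S$, and $0<\delta<1/2$. There is a randomized algorithm with running time polynomial in $N,C,k,\Lambda,1/\varepsilon$ and $\log(1/\delta)$ for which the following holds with probability at least $1-\delta$.*

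*Given $\alpha\in[0,1]$ and $\rho_1,\rho_2\in[0,\infty]$, let $\mathcal Q^\star$ be the set of covered models in $\mathcal Q$ that satisfy the constraints of (1). If $\mathcal Q^\star$ is nonempty, the algorithm returns a distribution $\widehat q\le2Cp$ with*

$$
\widehat q(S)\le\alpha+6\varepsilon,\qquad\mathrm{KL}(\widehat q\|p)\le\rho_1+6\varepsilon,\qquad\mathrm{KL}(p\|\widehat q)\le\rho_2+6\varepsilon,
$$

$$
\mathcal L(\widehat q)\le\mathcal L(q)+6\varepsilon\qquad\text{for every log-linear }q\in\mathcal Q^\star .
$$

*The distribution $\widehat q$ is sampled by rejection from $p$, with an explicit acceptance rule and at most $2C$ proposals in expectation. The rule can be evaluated within the same time bound. All invalidity queries are made before $\alpha,\rho_1,\rho_2$ are given. In the Gaussian setting, the polynomial depends on $\kappa$.*

For Gaussians, the conditions on $q$ follow from one tail bound on the data. For a constant $\sigma\ge1$, assume

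$$
\log\mathbb E_P\exp(x^\top Ax-\operatorname{tr}A+v^\top x)\le\sigma^2(1+\|A\|_F^2+\|v\|_2^2) \tag{3}
$$

for all $v$ and all symmetric $A$ with $\|A\|_{\rm op}\le1/\sigma$. This holds, for example, if $P/p$ is bounded by a constant. When $F=0$, only the sub-Gaussian case $A=0$ is needed.

**Corollary 8 (Gaussians without powerfulness).** *In the Gaussian setting, assume (3), and let (1) be feasible with $\alpha>0$. In time*

$$
\mathrm{poly}(d,\log(1/\delta))\cdot(2+F)^{O_{\kappa,\sigma}(1+R^2+F^2+\log(1/(\alpha\varepsilon)))},
$$

*one can find a generator that makes no invalidity queries and, with probability at least $1-\delta$, has hallucination rate at most $(1+\varepsilon)\alpha$, meets both divergence bounds up to $\varepsilon$, and has NLL at most the optimum of (1) plus $\varepsilon$.*

**What the assumptions provide.** Coverage bounds the cost of rejection sampling and makes the behavior of $q$ detectable from $p$. The structure of $\mathcal Q$ is used only in Section 4.1. Log-linearity is used only for likelihood.

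Well-conditioned Gaussians with $\mathrm{KL}(p\|q)\le c$ satisfy the bounds $R^2=2\kappa c$ and $F^2=4\kappa^2c$ (Appendix C). For $c=O(\log(1/\alpha))$, small $\alpha$ and constant $\delta$, the time in Corollary 8 is thus $\mathrm{poly}(d)\,(\alpha\varepsilon)^{-O(\log\log(1/\alpha))}$. It is polynomial if also $F=O(1)$.

### 4.1 Two auditors

**Definition 9 (Tests and auditors).** A *test family* is a set $\mathcal F\subseteq L^1(p)$ such that every covered $q\in\mathcal Q$ has some $\varphi\in\mathcal F$ with $\mathbb E_p|r_q-\varphi|\le\varepsilon$.

A *$(\gamma,\tau)$-auditor* queries a function $f:X\to[-1,1]$ and returns an explicit $h:X\to[-1,1]$. Whenever $|\mathbb E_p[f\varphi]|\ge\gamma$ for some $\varphi\in\mathcal F$, it achieves $\mathbb E_p[fh]\ge\tau$ with probability at least $\tau$.

**Proposition 10 (Finite-state auditor).** *In the finite-state setting, there is a test family with a $(\gamma,\tau)$-auditor for each $\gamma\in(0,1)$, where $\tau=\gamma^2/(64Cw^3d)$. Its running time is $\mathrm{poly}(N,C,1/\gamma)$.*

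**Proposition 11 (Gaussian auditor).** *In the Gaussian setting, there is a test family with a $(\gamma,\tau)$-auditor for each $\gamma\in(0,1)$, where $\tau=\gamma^2(2+F)^{-O_\kappa(L)}$. Its running time is $\mathrm{poly}(d,1/\tau)$.*

Appendices B and C derive these from Proposition 6.

### 4.2 The partition and the convex program

Set

$$
G=C\log\frac{eC}{\varepsilon},\quad\zeta=\frac{\varepsilon}{32G^2},\quad\eta=\Big\lceil\frac{6\Lambda}{\varepsilon\zeta}\Big\rceil^{-1},\quad m=(1+1/\eta)^2,\quad\gamma=\frac{\eta^2}{m\sqrt k}. \tag{4}
$$

Let $\tau$ be the auditor's parameter at this $\gamma$, and put $\xi=\min\{\gamma,\tau\}/4$. Write $\bar P=(p+P)/2$, $a^*=dP/d(p+P)$ and $T_0=1$.

We maintain two explicit functions $s,a:X\to[0,1]$ that predict $\mathbf 1_S$ and $a^*$. Their *cells* are the at most $m$ sets on which $(\lfloor s/\eta\rfloor,\lfloor a/\eta\rfloor)$ is constant.

> **Algorithm 2: Learning the partition**
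>
> 1. Set $s=a=0$.
> 2. Run the auditor $O(\tau^{-1}\log(1/(\xi\delta)))$ times on $\mathbf 1_S-s$. For each output $h$, and for $h=\pm\mathbf 1_B$ with $B$ a cell, estimate $\mathbb E_p[(\mathbf 1_S-s)h]$ within $\xi$.
> 3. For each $h=\pm\mathbf 1_BT_j$ with $0\le j\le k$, estimate $\mathbb E_{\bar P}[(a^*-a)h]$ within $\xi$.
> 4. If some estimate is at least $2\xi$, choose one. Add $\xi h$ to the corresponding function $s$ or $a$, clip it to $[0,1]$, and go to step 2.
> 5. Otherwise return the cells.

**Lemma 12 (The final partition).** *With probability at least $1-\delta/2$, Algorithm 2 stops after at most $2/\xi^2$ updates, and*

$$
|\mathbb E_p[(\mathbf 1_S-s)\varphi]|\le\gamma,\qquad|\mathbb E_p[(\mathbf 1_S-s)\mathbf 1_B]|\le\gamma,\qquad|\mathbb E_{\bar P}[(a^*-a)\mathbf 1_BT_j]|\le\gamma \tag{5}
$$

*for every $\varphi\in\mathcal F$, every cell $B$ and every $0\le j\le k$.*

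A *weighting* is a function $g:X\to[\varepsilon,C]$ that is constant on cells. Define

$$
J_0=\mathbb E_pg,\quad J_1=\mathbb E_p[g\mathbf 1_S],\quad J_2=\mathbb E_p[g\log g],\quad J_3=-\mathbb E_p\log g,\quad J_4=-\mathbb E_P\log g .
$$

Each is convex in the cell values, and each integrand has absolute value at most $G$.

**Lemma 13 (A weighting for every comparison model).** *Assume (5). For every covered $q\in\mathcal Q$, there is a weighting $g_q$ with $|J_0-1|\le2\zeta G$ and*

$$
J_1\le q(S)+4\varepsilon,\qquad J_2\le\mathrm{KL}(q\|p)+\varepsilon,\qquad J_3\le\mathrm{KL}(p\|q)+\varepsilon .
$$

*If $q$ is log-linear, then also $J_4\le\mathcal L(q)+4\varepsilon$.*

The proofs are in Appendices D and E.

### 4.3 How the proof gives the guarantees

*Proof of Theorem 7.* Run Algorithm 2. With fresh samples, estimate every $p(B)$, $p(B\cap S)$ and $P(B)$ by its empirical frequency, within $\zeta/m$ and with total failure probability $\delta/2$. This gives convex functions $\widehat J_j$ with $|\widehat J_j-J_j|\le\zeta G$ on all weightings. The function $\widehat J_0$ is linear.

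**Solving the program.** Minimize $\widehat J_4$ over weightings, subject to

$$
|\widehat J_0-1|\le3\zeta G,\qquad\widehat J_1\le\alpha+5\varepsilon,\qquad\widehat J_2\le\rho_1+5\varepsilon,\qquad\widehat J_3\le\rho_2+5\varepsilon .
$$

By Lemma 13, $g_q$ is feasible for every $q\in\mathcal Q^\star$. The domain is a box and the Lipschitz constants are polynomially bounded. In polynomial time we therefore find $\widehat g$ with error at most $\zeta G$ in the objective and in each constraint.

Its true values $J_1,J_2,J_3$ exceed $\alpha,\rho_1,\rho_2$ by at most $5\varepsilon+2\zeta G$. Also $J_4(\widehat g)\le\mathcal L(q)+4\varepsilon+3\zeta G$ for every log-linear $q\in\mathcal Q^\star$.

**Normalizing.** Put $Z=J_0(\widehat g)$ and $\widehat q=\widehat gp/Z$. Then $|Z-1|\le5\zeta G<1/2$. The four quantities in the theorem equal

$$
J_1/Z,\qquad J_2/Z-\log Z,\qquad J_3+\log Z,\qquad J_4+\log Z .
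$$

Each differs from its $J_j$ by at most $4G|Z-1|\le20\zeta G^2$. Since $23\zeta G^2\le\varepsilon$, all four bounds follow, as does $\widehat q\le2Cp$.

**Sampling.** Draw $x\sim p$ and accept with probability $\widehat g(x)/C$. The expected number of proposals is $C/Z\le2C$. The cell of $x$ is found by replaying the updates of Algorithm 2 at $x$, which needs no invalidity query. □

**Scope.** The polynomials have large degree, and we make no claim of practical efficiency. The finite-state comparison model must itself be covered by the base, which can be demanding for long outputs. We do not treat general hidden Markov models. We do not know whether the factor $\log(2+F)$ in the Gaussian exponent can be removed.

## AI use statement

This paper, including its proofs, was written by an AI system.

## A Analysis of the nested subspaces

*Proof of Proposition 6.* **Estimation.** We have $\dim W_i\le b/\lambda^2$. Estimate each entry of $Q_i$ in an orthonormal basis by averaging $\lceil2nb^2\lambda^{-8}\rceil$ copies of the estimator in Lemma 5, and take the Hermitian part. The expected squared Frobenius error is at most $\lambda^4/(2n)$. By Markov's inequality, all $n$ estimates have error at most $\lambda^2$ with probability at least $1/2$. Assume this event. For unit vectors $v$,

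$$
Q_i(v,v)\ge\lambda^2\quad(v\in U_i),\qquad Q_i(v,v)\le3\lambda^2\quad(v\in W_i\ominus U_i). \tag{6}
$$

By Bessel's inequality, the trace of $Q_i$ on $U_i$ is at most $\|\psi\|^2\le1$. Hence $\dim U_i\le\lambda^{-2}$.

A basis of $U_i$ is stored by its coefficients in $U_{i-1}\otimes E_i$. All basis functions can thus be evaluated at a point by $i$ matrix-vector products, without calling $f$.

**The last subspace is nonzero.** If some $U_i$ is zero, regard all later ones as zero. There is an orthogonal decomposition

$$
E_1\otimes\cdots\otimes E_n=U_n\oplus\bigoplus_{i=1}^n(W_i\ominus U_i)\otimes E_{i+1}\otimes\cdots\otimes E_n .
$$

The $i$th component $\chi_i$ of $\chi$ is obtained by a projection acting on the first $i$ coordinates. It therefore has rank at most $w$ at that split. Its singular value decomposition is $\sum_{j\le w}c_j\,v_j\otimes v'_j$, with unit vectors $v_j\in W_i\ominus U_i$ and $v'_j$. By (6) and Cauchy–Schwarz,

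$$
|\langle\psi,\chi_i\rangle|\le\sum_jc_j\sqrt{Q_i(v_j,v_j)}\le\lambda\sqrt{3w}\,\|\chi_i\| .
$$

Since $\sum_i\|\chi_i\|^2\le1$, these terms sum to at most $\lambda\sqrt{3wn}<\beta$. Thus $U_n\neq0$.

**The predictor.** At $i=n$ the suffix is empty, so (6) gives $|\langle\psi,u\rangle|\ge\lambda$. Moreover $\mathbb E_p[fH]=\langle\psi,u\rangle$ and $\mathbb E_p|H|^2=1$. With probability at least $1/4$, therefore, $\mathbb E_p[fH_0]\ge\lambda/2$. Clipping a real number $t$ changes it by $(|t|-1)_+\le t^2/4$. Hence

$$
\mathbb E_p[fh]\ge\lambda^2/2-\lambda^2/4=\beta^2/(16wn).\qquad\square
$$

## B Complex powers and finite-state generators

*Proof of Proposition 10.* For a mixture $q=\sum_j\pi_jq_j$, use the test

$$
\varphi=\sum_j\min(\pi_jq_j/p,\,C).
$$

For nonnegative numbers $t_j$ we have $\sum_j(t_j-C)_+\le(\sum_jt_j-C)_+$. Thus $0\le r_q-\varphi\le(r_q-C)_+$, and these functions form a test family.

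A Cauchy variable $t$ of scale $1/2$ has $\mathbb Ee^{ity}=e^{-|y|/2}$. For $u,v>0$, it follows that

$$
\mathbb E_t[u^{1/2-it}v^{1/2+it}]=\sqrt{uv}\,e^{-|\log(v/u)|/2}=\min(u,v).
$$

This also holds for $u=0$ if its powers are set to zero, and it proves (2).

Suppose $|\mathbb E_p[f\varphi]|\ge\gamma$. Put $\psi_t=fp^{1/2+it}$. For some component $j$, with $\chi_t=q_j^{1/2+it}$,

$$
\frac\gamma w\le\Big|\sum_xf(x)\min(\pi_jq_j(x),Cp(x))\Big|\le\sqrt C\;\mathbb E_t|\langle\psi_t,\chi_t\rangle| .
$$

The vector $\chi_t$ has unit norm, so each overlap is at most one. With $\beta=\gamma/(2w\sqrt C)$, the overlap is therefore at least $\beta$ with probability at least $\beta$.

At any split, $q_j(x,y)=q_j(x)\,q_j(y\mid z(x))$, where $z(x)$ is the state reached by the prefix. Consequently

$$
\chi_t(x,y)=\sum_{z=1}^w\mathbf 1\{z(x)=z\}\,q_j(x)^{1/2+it}\cdot q_j(y\mid z)^{1/2+it},
$$

which has rank at most $w$.

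The auditor draws $t$ and runs Algorithm 1 with $n=d$, $\omega=p^{it}$, and each $E_i$ the space of all functions on $\mathcal A$. With probability at least $\beta/8$, its output has correlation at least $\beta^2/(16wd)=\tau$. Finally, $\tau\le\beta/8$. □

## C Independent copies and dense covariances

*Proof of Proposition 11.* **Removing large eigenvalues.** Let $q=\mathcal N(\mu,\Sigma)\in\mathcal Q$. Obtain $\Sigma'$ by capping the eigenvalues of $\Sigma$ at $3/2$, and put $\Delta=\Sigma'-I$. Then

$$
\|\Delta\|_{\rm op}\le1-1/\kappa,\qquad\|\Delta\|_F\le F .
$$

The model $q$ is the mixture of $\mathcal N(\mu',\Sigma')$ over $\mu'\sim\mathcal N(\mu,\Sigma-\Sigma')$. The matrix $\Sigma-\Sigma'$ has rank at most $4F^2$ and norm at most $\kappa$. By Gaussian concentration, except with probability $\varepsilon/2$,

$$
\|\mu'\|_2\le R':=R+\sqrt\kappa\,\big(2F+\sqrt{2\log(2/\varepsilon)}\big).
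$$

Call such a mean *good*, and fix one. Let $r$ be the density ratio of $\mathcal N(\mu',\Sigma')$ to $p$. It belongs to $L^2(p)$ because $\Sigma'\prec2I$.

**The expansion.** For $n\ge1$, let $y_1,\dots,y_n$ be independent with law $p$, and put $x=n^{-1/2}\sum_jy_j$. Define $\varphi_0=1$ and

$$
H_n(y)=\sqrt n\,\mu'^\top y+\frac n2\,(y^\top\Delta y-\operatorname{tr}\Delta),\qquad\varphi_n(x)=\frac1{n!}\,\mathbb E\Big[\prod_{j=1}^nH_n(y_j)\,\Big|\,x\Big]. \tag{7}
$$

For $\varphi\in L^2(p)$ and $z\in\mathbb C^d$, write $\varphi^\sharp(z)=e^{-z^\top z/2}\,\mathbb E_p[\varphi(x)e^{z^\top x}]$. This transform sends Hermite polynomials to monomials. It satisfies $\mathbb E_p|\varphi|^2=\mathbb E|\varphi^\sharp(Z)|^2$ for a standard complex Gaussian vector $Z$ (Bargmann, 1961).

Put $D(z)=\mu'^\top z+\frac12z^\top\Delta z$. Gaussian integration gives

$$
r^\sharp=e^D,\qquad\mathbb E\big[H_n(y)e^{z^\top y/\sqrt n}\big]=e^{z^\top z/(2n)}D(z).
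$$

The second identity and independence give $\varphi_n^\sharp=D^n/n!$.

**The tail.** Let $\varrho=1+1/(2\kappa)$, and take a complex $t$ with $|t|\le\varrho$. Diagonalize $\Delta$, and put $b_j=|t\Delta_{jj}|\le1-1/(2\kappa)$. After rotating the phase of $Z_j$, coordinate $j$ contributes to $\mathbb E|e^{tD(Z)}|^2$ the factor

$$
\mathbb E\exp\Big(\sqrt2(c_1u+c_2v)+\frac{b_j}2(u^2-v^2)\Big)=\frac{\exp\big(\frac{c_1^2}{1-b_j}+\frac{c_2^2}{1+b_j}\big)}{\sqrt{1-b_j^2}}\le\exp\frac{|t\mu'_j|^2+b_j^2}{1-b_j}.
$$

Here $u,v$ are independent standard normals and $c_1^2+c_2^2=|t\mu'_j|^2$. Since $\varrho^2\le2$,

$$
\big(\mathbb E|e^{tD(Z)}|^2\big)^{1/2}\le M:=e^{2\kappa(R'^2+F^2)} . \tag{8}
$$

Cauchy's formula on $|t|=\varrho$ gives $\|\varphi_n\|_{L^2(p)}\le M\varrho^{-n}$. Thus, for a suitable integer $K=O_\kappa(L)$ with $K\ge1$,

$$
\Big\|r-\sum_{n\le K}\varphi_n\Big\|_{L^2(p)}\le2\kappa M\varrho^{-K}\le\varepsilon/2 .
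$$

Take $\mathbb E_{\mu'}[\mathbf 1\{\mu'\text{ good}\}\sum_{n\le K}\varphi_n]$ as the test for $q$. It is within $\varepsilon$ of $r_q$ in $L^1(p)$.

**The rank-one witness.** Suppose this test has correlation at least $\gamma$ with $f$ in absolute value. Then $|\mathbb E_p[f\varphi_n]|\ge\gamma/(K+1)$ for some good mean and some $n\le K$. The auditor guesses $n$ uniformly. For $n=0$, it returns a random constant $\pm1$.

For $n\ge1$, we have $\|H_n\|^2=n\|\mu'\|_2^2+n^2\|\Delta\|_F^2/2$. Using $n!\ge(n/e)^n$,

$$
\frac{\|H_n\|^n}{n!}\le e^n\Big(\frac{R'^2}n+F^2\Big)^{n/2}\le e^n(1+F)^n\Big(1+\frac{R'^2}n\Big)^{n/2}\le W:=e^{R'^2/2}\big(e(1+F)\big)^K .
$$

By (7), the function $\tilde f(y_1,\dots,y_n)=f(n^{-1/2}\sum_jy_j)$ has overlap at least $\beta=\gamma/((K+1)W)$ with the rank-one unit vector $H_n^{\otimes n}/\|H_n\|^n$.

Apply Proposition 6 with Gaussian reference measure, density one, $\omega=1$ and $w=1$. Let each $E_j$ be the polynomials on $\mathbb R^d$ of degree at most two, with the Hermite basis. With probability at least $1/8$, we obtain $\tilde h$ with $\mathbb E[\tilde f\tilde h]\ge2\tau_0$, where $\tau_0=\beta^2/(32K)$.

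**Returning to one copy.** The residuals $y_j^\perp=y_j-x/\sqrt n$ are jointly independent of $x$. Draw them once, and return

$$
h(x)=\tilde h\big(x/\sqrt n+y_1^\perp,\dots,x/\sqrt n+y_n^\perp\big).
$$

The correlation $\mathbb E_p[fh]$ is at most one and has mean at least $2\tau_0$. It is therefore at least $\tau_0$ with probability at least $\tau_0$. Take $\tau=\tau_0/(8(K+1))$. Since $R'^2$ and $K$ are $O_\kappa(L)$, this has the stated form. □

*Proof of Corollary 8.* We show that some $C=e^{O_{\kappa,\sigma}(L)}$ makes every $q\in\mathcal Q$ covered and log-linear.

Split $r_q=r'+r''$ into the contributions of good means and other means. By (8) at $t=1$, we have $\|r'\|_{L^2(p)}\le M$. Also $\mathbb E_pr''\le\varepsilon/2$ and $(r_q-C)_+\le r''+r'^2/(4C)$. So $C\ge M^2/\varepsilon$ gives coverage.

Next, with $A=\frac12(I-\Sigma^{-1})$ and $v=\Sigma^{-1}\mu$,

$$
\log r_q=x^\top Ax-\operatorname{tr}A+v^\top x-\mathrm{KL}(p\|q).
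$$

Here $\|A\|_{\rm op}\le\kappa$, $\|A\|_F\le\kappa F$ and $\|v\|_2\le\kappa R$. For $b=1/(\sigma\kappa)$, condition (3) gives

$$
\mathbb E_P\log_+(r_q/C)\le b^{-1}C^{-b}\,\mathbb E_Pr_q^b\le b^{-1}C^{-b}e^{\sigma^2+R^2+F^2}.
$$

This is at most $\varepsilon$ for $C$ of the claimed size.

Condition (3) with $A=0$ bounds the fourth moment of each coordinate by $O_\sigma(1)$. We may therefore take $T$ to be $(x,xx^\top)$ divided by $O_\sigma(d)$, with $\Lambda=O_{\kappa,\sigma}(d\sqrt L)$. Apply Theorem 7 with $\alpha\varepsilon/6$ in place of $\varepsilon$. □

Finally, $1/t-1+\log t\ge(t-1)^2/(2\kappa^2)$ for $0<t\le\kappa$, by integrating the derivative $(t-1)/t^2$. Applying this to the eigenvalues of $\Sigma$ gives the bound used after Corollary 8:

$$
\mathrm{KL}(p\|q)\ge\frac{\|\mu\|_2^2}{2\kappa}+\frac{\|\Sigma-I\|_F^2}{4\kappa^2}.
$$

## D Termination of the partition procedure

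*Proof of Lemma 12.* To estimate $\mathbb E_{\bar P}[(a^*-a)h]$, draw a fair bit $Y$. Draw $x$ from $P$ if $Y=1$, and from $p$ otherwise. Then $x\sim\bar P$ and $\mathbb E[Y\mid x]=a^*(x)$, so $(Y-a(x))h(x)$ is unbiased.

Every estimator in steps 2 and 3 has second moment at most one. A median of means achieves error $\xi$ with failure probability $\delta'$ from $O(\xi^{-2}\log(1/\delta'))$ fresh samples. Cap the number of rounds at $\lfloor2/\xi^2\rfloor+1$. By a union bound, with probability at least $1-\delta/2$, all estimates are accurate and, in every round in which some test has correlation at least $\gamma$ in absolute value, some auditor run succeeds.

On this event, consider the potential

$$
\mathbb E_p(\mathbf 1_S-s)^2+\mathbb E_{\bar P}(a^*-a)^2\le2 .
$$

An update uses an $h$ with second moment at most one and true correlation at least $\xi$. It lowers the potential by at least $2\xi^2-\xi^2=\xi^2$, and clipping cannot raise it. So there are at most $2/\xi^2$ updates.

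At termination, every tested correlation is below $3\xi<\min\{\gamma,\tau\}$. This gives the last two bounds in (5). It also shows that no auditor run succeeded, which gives the first. □

## E Replacing a comparison model by a weighting

*Proof of Lemma 13.* Ignore cells with $p(B)=0$, which also have $P(B)=0$. Write $r=r_q$, and let $\bar r$ equal $\mathbb E_p[r\mid B]$ on each cell $B$. Define

$$
g_0=\min(\bar r,C),\qquad g_1=\max(g_0,c),\qquad g_2=(1-\varepsilon)g_1+\varepsilon,
$$

where $c$ is the least number in $[0,1]$ with $\mathbb E_pg_1=1$. It exists by continuity. Jensen's inequality and coverage give

$$
\mathbb E_p[g_1-g_0]=\mathbb E_p(\bar r-C)_+\le\varepsilon .
$$

Call a cell *exceptional* if $p(B)<\zeta\,(p(B)+P(B))$. These cells have total base mass at most $2\zeta$. Let $g_q=C$ on them, and $g_q=g_2$ elsewhere. This is a weighting. Since $\mathbb E_pg_2=1$, it has $|J_0-1|\le2\zeta C\le2\zeta G$.

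**Invalid mass.** The function $s$ is nonnegative and varies by at most $\eta$ on each cell. Using the second bound in (5), and then the first with the test for $q$,

$$
\mathbb E_p[g_0\mathbf 1_S]\le\mathbb E_p[\bar rs]+Cm\gamma\le\mathbb E_p[rs]+\eta+Cm\gamma\le q(S)+\varepsilon+\gamma+\eta+Cm\gamma .
$$

Passing to $g_1$, $g_2$ and $g_q$ adds at most $\varepsilon$, $\varepsilon$ and $2\zeta C$, respectively. By (4), $\gamma+\eta+Cm\gamma+2\zeta C\le5\zeta C\le\varepsilon$. Hence $J_1\le q(S)+4\varepsilon$.

**Divergences.** Let $\phi(t)$ be $t\log t$ or $-\log t$. We claim that $\mathbb E_p\phi(g_1)\le\mathbb E_p\phi(\bar r)$. If $c=0$, then $g_1=\bar r$. Otherwise let $\tilde\phi$ be $\phi$ minus its tangent line at $c$. This function is nonnegative, vanishes at $c$, and increases on $[c,\infty)$. Thus $\tilde\phi(g_1)\le\tilde\phi(\bar r)$ pointwise. Both $g_1$ and $\bar r$ have mean one, so the tangent terms cancel and the claim follows.

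Jensen's inequality gives $0\le\mathbb E_p\phi(\bar r)\le\mathbb E_p\phi(r)$. Convexity and $\phi(1)=0$ then give $\mathbb E_p\phi(g_2)\le\mathbb E_p\phi(r)$. The exceptional cells add at most $4\zeta G\le\varepsilon$. This proves the bounds on $J_2$ and $J_3$.

**Likelihood.** Let $q$ be log-linear and put $\ell=\theta^\top T$. For each cell, define

$$
a_B=\mathbb E_{\bar P}[a^*\mid B]=\frac{P(B)}{p(B)+P(B)},\qquad c_B=\mathbb E_{\bar P}[\mathbf 1_B(a^*-a_B)\ell].
$$

If $P(B)>0$, expanding and using $a_Bp(B)=(1-a_B)P(B)$ gives

$$
c_B=\tfrac12(1-a_B)\,P(B)\,\big(\mathbb E_P[\ell\mid B]-\mathbb E_p[\ell\mid B]\big). \tag{9}
$$

Let $\bar a$ equal $a_B$ on $B$, and let $\tilde a$ equal $\mathbb E_{\bar P}[a\mid B]$ on $B$. Then $|a-\tilde a|\le\eta$. The third bound in (5), with $j=0$, gives

$$
\mathbb E_{\bar P}(\tilde a-\bar a)^2\le\mathbb E_{\bar P}|\tilde a-\bar a|\le m\gamma\le\eta^2 .
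$$

Hence $\|a-\bar a\|_{L^2(\bar P)}\le2\eta$.

Split $a^*-\bar a=(a^*-a)+(a-\bar a)$. Apply (5) to the first part and Cauchy–Schwarz to the second, using $\|\theta\|_1\le\Lambda\sqrt k$ and $\mathbb E_{\bar P}\ell^2\le\Lambda^2$. This gives

$$
\sum_B|c_B|\le m\sqrt k\,\Lambda\gamma+2\Lambda\eta\le3\Lambda\eta .
$$

Nonexceptional cells have $1-a_B\ge\zeta$. Since $\log r-\ell$ is constant, (9) yields

$$
\sum_{B\text{ nonexceptional}}P(B)\,\big|\mathbb E_P[\log r\mid B]-\mathbb E_p[\log r\mid B]\big|\le\frac{6\Lambda\eta}{\zeta}\le\varepsilon . \tag{10}
$$

Now consider a cell with $P(B)>0$. There are two cases.

- If $B$ is exceptional or $\bar r\ge C$ on $B$, then $g_q\ge(1-\varepsilon)C$. Also $\log C\ge\mathbb E_P[\log r-\log_+(r/C)\mid B]$.
- Otherwise $g_q\ge(1-\varepsilon)\bar r$, and $\log\bar r\ge\mathbb E_p[\log r\mid B]$ by Jensen's inequality.

Sum with weights $P(B)$, and use (10) and Definition 4:

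$$
\mathbb E_P\log g_q\ge\mathbb E_P\log r-2\varepsilon+\log(1-\varepsilon)\ge\mathbb E_P\log r-4\varepsilon.\qquad\square
$$

## F Hardness without coverage or structure

*Proof of Claim 1(a).* Let $C=2^j$, and let $p$ be uniform on $\{0,1\}^d$ with $d\ge j$. Let the valid strings be those that begin with a uniformly random $z\in\{0,1\}^j$. Their uniform distribution is a product distribution with $q\le Cp$ and $q(S)=0$.

Run an algorithm that makes at most $n$ queries, answering "invalid" each time. This run is independent of $z$, so its output has expected valid mass $1/C$. The true run differs from it with probability at most $n/C$. The true expected valid mass is therefore at most $(n+1)/C$. Achieving valid mass $1/2$ with probability $1/2$ requires $n\ge C/4-1$. □

*Proof of Claim 1(b).* We make queries useless by hiding the examples behind arbitrary indices, in the spirit of Feldman (2009).

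Take any distribution labeled by a DNF with $t$ terms. By boosting (Schapire, 1990), a weak learner suffices. We may assume that the positive fraction lies in $[0.4,0.6]$, since otherwise a constant is a weak hypothesis.

Draw $n$ examples. Let $X$ be their index set with uniform base $p$. Let $T(j)$ list the values of all literals on example $j$, and let $S$ index the negative examples.

With probability $1-e^{-\Omega(n)}$, the sample's positive fraction lies in $[1/3,2/3]$. Some term then holds on at least a $1/(3t)$ fraction of the sample. Give each literal of this term the parameter $\log(300t)$, and all other literals the parameter zero. The resulting tilt satisfies $q\le Cp$ with $C=3t$, and $q(S)\le1/100$. After rescaling $T$, the bound $\Lambda$ is polynomial.

Run the supposed algorithm with $\alpha=\varepsilon=1/100$ and $\rho_1=\rho_2=\infty$. It returns an explicit acceptance rule $g:X\to[0,1]$, with mean $\bar g\ge1/(2C)$, whose output law has $\widehat q(S)\le0.07$. Let $y(j)=\pm1$ be the labels. Predict $+1$ at index $j$ with probability $(1+g(j)-\bar g)/2$. The accuracy at a uniform index is

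$$
\frac12+\frac{\bar g}2\,\big(\mathbb E_{\widehat q}\,y-\mathbb E_p\,y\big)\ge\frac12+\frac1{8C}.
$$

To predict the label of a fresh example, insert it at a uniform index $J$ among $n-1$ labeled examples. Run this procedure, and guess if the algorithm queries the label at $J$. The index $J$ is independent of the resulting sample and of the run in which all labels are supplied. That run queries $J$ with probability at most its running time divided by $n$.

The running time depends only polylogarithmically on $n$ and $1/\delta$. For polynomially large $n$ and $1/\delta$, all failure events together have probability at most $1/(16C)$. The expected advantage is then at least $1/(16C)$. Fixing the labeled examples and the random choices gives a polynomial-time hypothesis. Repetition and validation produce one with advantage $\Omega(1/t)$. □
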